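# Convexity Saves Labels in Cost-Sensitive Active Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression-based active learners for cost-sensitive classification assume a convex regression class so that they can be implemented. We ask whether convexity also reduces the number of labels that the problem requires. For classes with fat-shattering dimension $O(\gamma^{-p})$, we determine the worst-case label complexity with and without convexity, under Massart and Tsybakov noise. The bounds are tight up to logarithms, jointly in the accuracy $\varepsilon$ and the number of labels $K$. Convexity helps exactly when $p<1$. Under Massart noise, it lowers the number of queried examples from order $K/\varepsilon$ to order $(K/\varepsilon)^p$, and eventually to a polylogarithm. Our algorithm runs in polynomial time given a square loss oracle and is not told $p$ or the noise parameters. Its guarantee involves no disagreement coefficient.

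## 1 Introduction

In cost-sensitive multiclass classification, each example carries a vector of $K$ costs, and an active learner pays for the entries it inspects. Krishnamurthy, Agarwal, Huang, Daumé and Langford [13] model each expected cost by a function in a class $\mathcal G$. They measure effort by the number $L_1$ of examples on which some cost is queried and by the total number $L_2$ of queried costs.

Their algorithm, COAL, needs $\mathcal G$ to be convex in order to compute ranges of plausible costs. They point out that their statistical analysis makes no use of convexity. This suggests a question about the problem itself: *among classes of the same statistical complexity, do the convex ones require fewer labels?*

We answer this for classes whose fat-shattering dimension at scale $\gamma$ is $O(\gamma^{-p})$. Let $\varepsilon$ be the target excess cost, $\tau$ the Massart margin and $\alpha$ the Tsybakov exponent, and put
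$$q=\frac{p}{1-p}\quad(\text{for }p<1),\qquad t=\varepsilon^{1/(1+\alpha)}.$$

| Noise | $\Gamma_{\rm cvx}$: convex classes with $p<1$ | $\Gamma_{\rm gen}$: arbitrary classes, and convex classes with $p\ge1$ |
|---|---|---|
| Massart | $\tau^{-2}\min\{(K/\varepsilon)^p,\ \tau^{-q}\}$ | $K\tau^{-1-p}/\varepsilon$ |
| Tsybakov | $\min\{t^{-2-q},\ K^pt^{-2-p}+(K/\varepsilon)^{\frac{2+q}{1+\alpha+q}}\}$ | $Kt^{-2-p}+K/\varepsilon$ |

*Table 1. The optimal $L_1$ for the hardest class of each kind, up to logarithms. The optimal $L_2$ is $K$ times larger.*

We prove the following.

1. One algorithm attains $\Gamma_{\rm cvx}$ for every convex class with $p<1$ and every marginal distribution (Theorem 5). It makes polynomially many calls to a regression oracle (Theorem 1).
2. The rate $\Gamma_{\rm gen}$ is attainable for every class (Theorem 6). All four entries have matching lower bounds, for both $L_1$ and $L_2$ (Theorem 7).
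3. COAL can need polynomially more than $\Gamma_{\rm cvx}$ labels, for any valid choice of its confidence radii (Proposition 8).

Thus, without convexity, even Massart noise leaves a worst-case cost of order $K/\varepsilon$. With convexity and $p<1$, the dependence on $K$ is sublinear and then saturates. For fixed $K$, the Tsybakov rate changes form at $\alpha p=2$, and it is $o(1/\varepsilon)$ as soon as $\alpha>1+p$.

The main idea is to give up on small square loss. Our estimator has a linear error term that is large in aggregate but too small at any single point to eliminate the best label. Its remaining error is a least squares error modulo a low-dimensional subspace. A theorem of Milman and Pisier from convex geometry makes this second term small.

## 2 Related Work

General label complexity bounds usually involve a second parameter besides statistical complexity. Examples are the disagreement coefficient and star number for classifiers [8, 9], and their scale-sensitive versions or the eluder dimension for regressors [5, 13, 20, 23]. Ganju et al. [6] use convexity to weaken the realizability assumption. To our knowledge, no earlier work derives the optimal label complexity from convexity and fat-shattering dimension alone.

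Sharp nonparametric rates are known for Hölder classes [14, 16], including cost-sensitive versions [18]. For two labels and unrestricted marginals, Locatelli, Carpentier and Kpotufe [14] obtain $t^{-2-p}$, where $p$ is dimension divided by smoothness. We show that every convex class with $p<1$ admits this rate when $\alpha p\le2$, and that some do not when $\alpha p>2$. For fixed $K$, our two exponents correspond to the classical dense and sparse zones of Sobolev and Besov estimation [3].

Several of our ingredients have precedents:

- Elimination by successively halved margins is standard [4, 7].
- Linear corrections of constrained least squares are used for debiasing [22].
- Neykov [17] relaxes Kolmogorov width to a semidefinite program, in order to estimate under square loss over certain convex bodies.
- Ullrich [21] bounds noiseless uniform recovery over convex sets by $n+1$ times the $n$th sup-norm entropy number. This exhibits the exponent $1/p-1=1/q$.
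- The dyadic decomposition in Theorem 3 is in the style of Krieg and Ullrich [12].
- The passage from a fixed sample to a predictor is the exchangeability argument of [10].

**Advances over [13].** At a given accuracy, the $L_1$ bounds in the main theorems of [13] are linear in $K$ and depend on a disagreement coefficient. They are stated for convex classes of pseudo-dimension $d$, with a remark that they extend to nonparametric classes.

That extension is where our question has content, because a convex class of pseudo-dimension $d$ lies in a $d$-dimensional affine space. Otherwise its restriction to some $d+1$ points would have an interior point, which would witness shattering. In the nonparametric case we remove the coefficient, improve the dependence on $K$, and prove matching lower bounds.

**Comparison with [9].** Hanneke and Yang show that VC classes containing large stars can force order $1/\varepsilon$ queries even under low noise. The rate $\Gamma_{\rm gen}$ is a scale-sensitive, $K$-label analogue, which we prove as a benchmark. Our lower bounds also hide rare exceptional points. The principal contribution is $\Gamma_{\rm cvx}$.

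## 3 Problem Setting and Notation

Examples $(x,c)\in\mathcal X\times[0,1]^K$, with $K\ge2$, arrive i.i.d. from a distribution $\mathcal D$. The learner sees $x$ and may query any entries $c(y)$. Write $f^\star(x;y)=\mathbb E[c(y)\mid x]$, and let $y^\star(x)$ be a minimizing label. The regret of a classifier $h$ is
$$\mathrm{Reg}(h)=\mathbb E_x\big[f^\star(x;h(x))-f^\star(x;y^\star(x))\big].$$
The goal is $\mathbb E\,\mathrm{Reg}(\hat h)\le\varepsilon$, and $\hat h$ may be any classifier.

Let $\mathcal G$ be a class of functions $\mathcal X\to[0,1]$. For $z\in\mathcal X^n$, let $\mathcal G_z=\{(g(z_i))_{i\le n}:g\in\mathcal G\}$. We take these sets to be closed and assume the usual measurability conditions.

**Assumption 1 (Realizability).** For each $y$, we have $f^\star(\cdot;y)\in\mathcal G$.

**Definition 1.** Points $x_1,\dots,x_k$ are *$\gamma$-shattered* if there are levels $r_i$ such that, for every $\sigma\in\{\pm1\}^k$, some $g\in\mathcal G$ has $\sigma_i(g(x_i)-r_i)\ge\gamma$ for all $i$. The largest such $k$ is $\mathrm{fat}_\gamma(\mathcal G)$.

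**Assumption 2.** For some $B\ge1$ and $p>0$, we have $\mathrm{fat}_\gamma(\mathcal G)\le B\gamma^{-p}$ for all $\gamma\in(0,1]$.

Both assumptions are in force throughout. As in [13], a *regression oracle* takes $z$ and real targets $v\in\mathbb R^n$ and returns a minimizer of $\|g-v\|^2$ over $g\in\mathcal G_z$. Vector norms and inner products are Euclidean and unnormalized.

Constants $C,c>0$ depend only on $p$, $B$ and the Tsybakov parameters $\alpha,\beta$. The letter $D\ge1$ denotes a factor $C\log^C(nK/\delta)$, where $n,\delta$ are the inputs of the algorithm. These may change from line to line. The notation $\tilde O$ hides a factor $C\log^C(K/\varepsilon)$.

## 4 Smoothed Least Squares, Abstention, Then Elimination

Our algorithm, SLATE, is defined for convex $\mathcal G$. Its inputs are a batch size $n$ and a number $\delta\le1/e$. Set
$$\Lambda=\lceil\log(K/\delta)\rceil\ge2,\qquad m=\lceil\log_2(1/\delta)\rceil,\qquad\gamma_\ell=2^{-\ell}.$$
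It maintains a set $S_\ell(x)$ of surviving labels. Stage $\ell$ tries to estimate all costs to accuracy $\gamma_\ell$ wherever at least two labels survive.

**Algorithm 1: SLATE.** Start with $S_0(x)=[K]$. For $\ell=1,\dots,m$:

1. Let $R_\ell=\{x:|S_{\ell-1}(x)|>1\}$ and $U_1=R_\ell$.
2. For $j=1,\dots,\Lambda$, train the predictor $\mathrm{Batch}(U_j,\gamma_\ell)$. Let $U_{j+1}$ be the part of $U_j$ where it abstains. On $U_j\setminus U_{j+1}$, let $\hat f_\ell(x;\cdot)$ be its prediction.
3. Where $\hat f_\ell$ is defined, set
$$S_\ell(x)=\Big\{y\in S_{\ell-1}(x):\hat f_\ell(x;y)\le\min_{y'\in S_{\ell-1}(x)}\hat f_\ell(x;y')+2\gamma_\ell\Big\}.$$
Elsewhere set $S_\ell(x)=S_{\ell-1}(x)$.

Output $\hat h(x)=\min S_m(x)$.

A batch predictor inserts the test point into a stored sample, in which about half of the points are unlabeled.

**Algorithm 2: Batch$(U,\gamma)$.**

1. Draw independent fair bits $Q_1,\dots,Q_n$, a uniform index $J\in[n]$, and a random seed for Fit.
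2. Read the stream until $n$ examples $z_1,\dots,z_n$ have fallen in $U$. If this has not happened after $\lceil n/\delta\rceil$ examples, stop and return the predictor that always abstains.
3. When $z_i$ arrives with $Q_i=1$ and $i\ne J$, query all its costs and set $Y_i^y=2c_i(y)$. For all other $i$, set $Y_i^y=0$.
4. To predict at $x$, replace $z_J$ by $x$, run $\mathrm{Fit}(z,Y,\gamma)$ with the stored seed, and return its answer at index $J$.

To define Fit, let $H=\mathcal G_z-\mathcal G_z$ and $d=n\gamma^2/(128\Lambda)$, and let
$$\mathcal A=\{A\in\mathbb R^{n\times n}:A=A^\top,\ 0\preceq A\preceq I,\ \operatorname{tr}A\le d\}.$$
With $\sigma$ uniform on $\{\pm1\}^n$, put
$$W(A)=\mathbb E_\sigma\max_{h\in H}\langle\sigma,(I-A)h\rangle,\qquad F_i(A)=\max_{h\in H}\,((I-A)h)_i,$$
$$\Phi(A)=\gamma W(A)+\frac1n\sum_{i=1}^nF_i(A).$$
These are the Rademacher complexity and the cost ranges of the part of the class that the smoother $A$ does not reproduce.

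**Algorithm 3: Fit$(z,Y,\gamma)$.**

1. Using only $z$ and the seed, find $A\in\mathcal A$ such that $\Phi(A)\le\min_{\mathcal A}\Phi+1/n$ with probability at least $1-\delta$.
2. Compute $\hat F_i\in[F_i(A),F_i(A)+1/n]$. Abstain at $i$ if $A_{ii}>16d/n$ or $\hat F_i>\frac{16}n\sum_j\hat F_j$.
3. For each $y$, approximately minimize $\langle Y^y-g,(I-A)(Y^y-g)\rangle$ over $\mathcal G_z$. Precisely, find $g^y\in\mathcal G_z$ with
$$\langle(I-A)(Y^y-g^y),\,g-g^y\rangle\le1/n\quad\text{for all }g\in\mathcal G_z.\tag{1}$$
4. At the indices without abstention, predict $u^y=g^y+A(Y^y-g^y)$.

By construction, $L_1\le m\Lambda n$ and $L_2\le KL_1$. The algorithm reads at most $m\Lambda\lceil n/\delta\rceil$ unlabeled examples.

### 4.1 Efficient Computation

The function $\Phi$ is convex, and its subgradients require only linear optimization over $\mathcal G_z$.

**Theorem 1.** Training SLATE and evaluating $\hat h$ at a point take $\mathrm{poly}(n,K,1/\delta)$ time and regression oracle calls.

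## 5 Generalization Analysis

We use the noise level of [13],
$$P_\zeta=\mathbb P\Big[\min_{y\ne y^\star(x)}f^\star(x;y)-f^\star(x;y^\star(x))\le\zeta\Big].$$

**Assumption 3 (Massart).** $P_\zeta=0$ for all $\zeta<\tau$.

**Assumption 4 (Tsybakov).** $P_\zeta\le\beta\zeta^\alpha$ for all $\zeta>0$, where $\alpha\ge0$ and $\beta\ge1$.

The case $\alpha=0$ imposes no condition. Requiring the inequality only for $\zeta\le\tau_0$, as in [13], merely changes $\beta$.

The class enters the analysis through $\varphi(\gamma)=\sup_{z\in\mathcal X^n}\min_{A\in\mathcal A}\Phi(A)$. Define $\eta(\gamma)=1$ if $n\gamma^2<128\Lambda$, and otherwise
$$\eta(\gamma)=\frac{32\,\varphi(\gamma)}{n\gamma^3}\,\mathbf 1\{\varphi(\gamma)>\gamma/64\}.$$

**Theorem 2.** For convex $\mathcal G$, SLATE satisfies
$$\mathbb E\,\mathrm{Reg}(\hat h)\le64\sum_{\ell=1}^m\gamma_\ell P_{8\gamma_\ell}\min\{1,K\eta(\gamma_\ell)\}+226\Lambda\delta.$$

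The next result is the source of the savings.

**Theorem 3.** If $\mathcal G$ is convex, $p<1$ and $n\gamma^2\ge128\Lambda$, then $\varphi(\gamma)\le D(n\gamma^2)^{-1/q}$.

**Corollary 4.** If $\mathcal G$ is convex and $p<1$, then
$$\mathbb E\,\mathrm{Reg}(\hat h)\le64\sum_{\ell\le m:\ n\gamma_\ell^{2+q}<D}P_{8\gamma_\ell}\min\big\{\gamma_\ell,\ DK(n\gamma_\ell^2)^{-1/p}\big\}+226\Lambda\delta.$$

Coarse scales do not appear in the sum at all. The remaining terms decay like $K/n^{1/p}$, where a covering argument gives $K/n$.

## 6 Label Complexity Analysis

Here $\Gamma_{\rm cvx}$ and $\Gamma_{\rm gen}$ denote the entries of Table 1 for whichever of Assumptions 3 and 4 holds. We take $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$. In the Massart case we also take $\tau\le1/4$ and $\varepsilon\le\tau/64$.

**Theorem 5.** Let $\mathcal G$ be convex with $p<1$. For a suitable batch size and $\delta=\mathrm{poly}(\varepsilon/K)$, SLATE has expected regret at most $\varepsilon$, with
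$$L_1=\tilde O(\Gamma_{\rm cvx}),\qquad L_2=\tilde O(K\Gamma_{\rm cvx}).$$

The parameters $p,\alpha,\tau$ determine how large a budget suffices. The algorithm makes no other use of them.

**Theorem 6.** For any $\mathcal G$ and any $p>0$, some learner has expected regret at most $\varepsilon$, with $L_1=\tilde O(\Gamma_{\rm gen})$ and $L_2=\tilde O(K\Gamma_{\rm gen})$.

### 6.1 Lower Bounds

On $\mathcal X=\{0,1,2,\dots\}$, consider two classes of $[0,1]$-valued functions:
$$\mathcal G_p=\Big\{g:\sum_{j\ge1}j^{1/q}|g(j)-a|\le1\text{ for some }a\in[0,1]\Big\}\qquad(0<p<1),$$
$$\mathcal G'_p=\Big\{g:\sum_{j\ge1}|g(j)-a|^p\le1\text{ for some }a\in[0,1]\Big\}\qquad(p>0).$$
The class $\mathcal G_p$ is convex, and $\mathcal G'_p$ is convex for $p\ge1$. Both satisfy Assumption 2 with $B=10$ (Lemma 12).

**Theorem 7.** Suppose a learner has expected regret at most $\varepsilon$ on every realizable distribution satisfying the noise condition. For $\mathcal G_p$, its worst-case query counts satisfy
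$$L_2\ge cK\Gamma_{\rm cvx},\qquad L_1\ge c\Gamma_{\rm cvx}.$$
For $\mathcal G'_p$, the same holds with $\Gamma_{\rm gen}$.

### 6.2 Two Examples

The first example shows that the worst case occurs for a familiar class. Consider the functions $g:[0,1]\to[0,1]$ whose derivative has total variation at most $12$. This convex class has sup-norm entropy $O(\gamma^{-1/2})$ [2], so we may take $p=1/2$ and $q=1$.

The hard instances for $\mathcal G_{1/2}$ in Section 7.5 live on $\{0,\dots,N\}$. Each of their regression functions has at most $k$ dips of depth $2\gamma$, where $2\gamma kN\le1$. Place $j\ge1$ at $j/(2N)$, place $0$ at $1$, and interpolate linearly, extending constantly on the left. The derivative then has variation at most $16\gamma kN+4\le12$.

Hence $\Gamma_{\rm cvx}$ is the label complexity of this particular class, up to logarithms. Under Massart noise it equals $\tau^{-2}\min\{\sqrt{K/\varepsilon},1/\tau\}$.

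The second example shows why we depart from COAL. That algorithm keeps the regressors whose square losses on past queries are within given radii of the best. At round $i$, if several labels could be optimal, it queries those among them whose cost range exceeds $1/\sqrt i$.

**Proposition 8.** Take $K=2$, the class $\mathcal G_{4/5}$, a small Massart margin $\tau$, and $\varepsilon=\tau^2$. Run COAL for a fixed number of rounds, with any radii that retain $f^\star$ with probability at least $0.9$. If its expected regret is always at most $\varepsilon$, then $\mathbb EL_1\ge c\tau^{-3.8}$ on some instance.

For comparison, Theorem 5 gives $L_1=\tilde O(\tau^{-3.6})$ here.

## 7 Proofs

### 7.1 Supporting Results

**A covering bound** [1, Lemma 3.5]. For $u\in(0,1]$, the set $\mathcal G_z$ has an $\ell_\infty$ cover of radius $u$ and log-cardinality $O\big((1+\mathrm{fat}_{u/4}(\mathcal G))\log^2(2n/u)\big)$. Under Assumption 2, this is at most
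$$Cu^{-p}\log^2(2n/u).\tag{2}$$

**The Milman–Pisier theorem** ([19, Theorem 9.1]; see [15, Theorem 4.1]). Let $\omega(T)=\mathbb E\sup_{v\in T}\langle\xi,v\rangle$ for a standard Gaussian vector $\xi$. Let $e_k(T)$ be the least radius at which $2^k$ Euclidean balls cover $T$. For every compact, convex, symmetric $H\subset\mathbb R^n$ and every $j\ge1$, there is a subspace $V_j$ of dimension at most $j$ such that
$$\omega\big((I-\Pi_{V_j})H\big)\le C\log(2n)\sum_{cj<k\le n}\frac{e_k(H)}{\sqrt k}.\tag{3}$$
Here $\Pi_V$ is the orthogonal projection onto $V$, and $C,c$ are absolute. We have bounded the Rademacher projection norms in the cited statement by $C\log(2n)$ and its volume numbers by $2e_k(H)$, as in [15, Sections 1.4 and 2]. If $H$ has empty interior, apply the theorem in its span. For $j\ge n$, take $V_j=\mathbb R^n$.

**Other lemmata.** These are proved in the appendix. Call an answer *wrong* if it is not an abstention and misses $f^\star$ by more than $\gamma$ for some label.

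**Lemma 9.** Fix $z$ and $\gamma\le1$. Suppose that, for each $y$, the entries $Y^y_i\in[0,2]$ are independent with means $f^\star(z_i;y)$. Then Fit abstains on at most $n/8$ indices, which do not depend on $Y$. The expected fraction of wrong indices is at most $K\eta(\gamma)/2+3\delta$.

**Lemma 10.** Let $U$ have probability $\mu$, and let $x$ be a fresh example. The predictor $\mathrm{Batch}(U,\gamma)$ satisfies
$$\mathbb P(x\in U,\text{ abstains})\le\mu/8+\delta,\qquad\mathbb P(x\in U,\text{ wrong})\le\mu\min\{1,K\eta(\gamma)+6\delta\}.$$

For the lower bounds, fix integers $N,k\ge1$ and numbers $\gamma\in(0,1/4]$, $w\in(0,1]$. Let $E=[N]\times\{2,\dots,K\}$. Let $\Theta$ consist of the sets $\theta\subset E$ in which each point occurs at most once and each label at most $k$ times.

Under $\mathcal D_\theta$, each $j\in[N]$ has mass $w/N$, and its costs are independent Bernoulli variables. Label $1$ has mean $1/2$. Label $y\ge2$ has mean $1/2-\gamma$ if $(j,y)\in\theta$, and $1/2+\gamma$ otherwise. Outside $[N]$, the distribution is arbitrary but does not depend on $\theta$.

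**Lemma 11.** Suppose that, under every $\mathcal D_\theta$, a learner makes in expectation at most $|E|/(128\gamma^2)$ queries to pairs in $E$. Then, for some $\theta$,
$$\mathbb E\,\mathrm{Reg}(\hat h)\ge\frac{\gamma w}{32}\min\{1,Kk/N\}.$$

**Lemma 12.** The classes $\mathcal G_p$ and $\mathcal G'_p$ have closed restrictions and satisfy Assumption 2 with $B=10$.

### 7.2 Proof of Theorem 1

Call the oracle with targets $\lambda v$, where $\lambda>0$. Expanding the square shows that its answer maximizes $\langle v,g\rangle$ over $\mathcal G_z$ up to $n/(2\lambda)$. So we can optimize linear functions to any accuracy with one call over $\mathcal G_z$, and with two calls over $H$. This implements step 2 of Fit.

The maximum over $g$ of the left side of (1) is the Frank–Wolfe gap of a convex quadratic with curvature constant at most $n$. The Frank–Wolfe method with approximate linear optimization reaches gap $1/(2n)$ within $O(n^2)$ iterations [11, Theorem 2]. We can evaluate gaps to accuracy $1/(4n)$, so this implements step 3.

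For step 1, use projected stochastic subgradient descent. At the current $A$, sample $\sigma$ and find maximizers $h,h_1,\dots,h_n$ in the definitions of $W,F_1,\dots,F_n$, to accuracy $\nu=\delta/(4n)$. Consider the affine function
$$A'\mapsto\gamma\langle\sigma,(I-A')h\rangle+\frac1n\sum_i((I-A')h_i)_i.$$
Its expectation is at most $\Phi(A')$ everywhere and at least $\Phi(A)-2\nu$ at $A$. Its gradient has Frobenius norm at most $2n$.

The set $\mathcal A$ has Frobenius diameter at most $\sqrt n$, and projection onto it reduces to an eigendecomposition. After $T=\lceil16n^5/\delta^2\rceil$ steps, the average iterate has expected suboptimality at most $2n^{3/2}/\sqrt T+2\nu\le\delta/n$. Markov's inequality gives step 1.

Finally, testing membership in $U_j$ or evaluating $\hat h$ takes at most $m\Lambda$ runs of Fit on stored batches. ∎

### 7.3 Proof of the Generalization Bounds

**Proof of Theorem 2.** Probabilities are over the training run and a fresh example $x$. Write $\eta_\ell=\eta(\gamma_\ell)$ and $\rho_\ell=\mathbb P(x\in R_\ell)$. Let $\mathcal E_\ell$ be the event that $x\in R_\ell$ and $\hat f_\ell(x;\cdot)$ is undefined or wrong.

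Apply Lemma 10 conditionally on the past of each batch. Within stage $\ell$, this gives $\mathbb P(x\in U_j)\le8^{1-j}\rho_\ell+2\delta$. In particular, $\mathbb P(x\in U_{\Lambda+1})\le3\delta$. Therefore
$$\mathbb P(\mathcal E_\ell)\le3\delta+\sum_{j=1}^\Lambda(8^{1-j}\rho_\ell+2\delta)\min\{1,K\eta_\ell+6\delta\}\le2K\eta_\ell\rho_\ell+7\Lambda\delta.\tag{4}$$

We claim that if none of $\mathcal E_1,\dots,\mathcal E_\ell$ occurs, then
$$y^\star(x)\in S_\ell(x),\qquad f^\star(x;y)-f^\star(x;y^\star(x))\le4\gamma_\ell\quad\text{for all }y\in S_\ell(x).\tag{5}$$
This holds for $\ell=0$. For the induction step, if $x\notin R_\ell$ then $S_\ell(x)=\{y^\star(x)\}$. Otherwise all estimates are $\gamma_\ell$-accurate. Step 3 of SLATE then keeps $y^\star(x)$ and removes every label that is worse by more than $4\gamma_\ell$.

Put $b_\ell=\sum_{j\le\ell}\mathbb P(\mathcal E_j)$. By (5), we have $\rho_\ell\le P_{8\gamma_\ell}+b_{\ell-1}$. Let $r\in\{0,\dots,m\}$ be maximal such that $K\eta_\ell\le1/4$ for all $1\le\ell\le r$. For these $\ell$, (4) gives
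$$b_\ell\le\tfrac32b_{\ell-1}+a_\ell,\qquad a_\ell=2K\eta_\ell P_{8\gamma_\ell}+7\Lambda\delta.$$
Thus $\gamma_\ell b_\ell\le\frac34\gamma_{\ell-1}b_{\ell-1}+\gamma_\ell a_\ell$. Summing gives $\sum_{\ell\le r}\gamma_\ell b_\ell\le4\sum_{\ell\le r}\gamma_\ell a_\ell$.

The sets $S_\ell(x)$ are nonempty and nested. If the first failure occurs at stage $\ell$, the regret at $x$ is at most $8\gamma_\ell$. If there is no failure up to stage $r$, the regret is at most $4\gamma_r$, and it vanishes outside the event defining $P_{4\gamma_r}$. Hence
$$\mathbb E\,\mathrm{Reg}(\hat h)\le8\sum_{\ell\le r}\gamma_\ell b_\ell+4\gamma_rP_{4\gamma_r}\le64\sum_{\ell\le r}K\eta_\ell\gamma_\ell P_{8\gamma_\ell}+224\Lambda\delta+4\gamma_rP_{4\gamma_r}.$$
If $r=m$, the last term is at most $4\delta\le2\Lambda\delta$. Otherwise $K\eta_{r+1}>1/4$, so it is at most $32\gamma_{r+1}P_{8\gamma_{r+1}}\min\{1,K\eta_{r+1}\}$. ∎

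**Proof of Theorem 3.** Fix $z$. The set $H$ is compact, convex and symmetric. Differences of the elements of an $\ell_\infty$ cover of $\mathcal G_z$ of radius $u$ cover $H$ at Euclidean radius $2u\sqrt n$. For $k\le n$, apply (2) with $u=(C\log^2(2n)/k)^{1/p}\ge n^{-1/p}$. This gives
$$e_k(H)\le D\sqrt n\,k^{-1/p},$$
which also holds trivially if $u>1$. By (3),
$$\omega((I-\Pi_{V_j})H)\le D\sqrt n\,j^{1/2-1/p}.\tag{6}$$
For a symmetric set, both the Rademacher average and the Euclidean radius are at most $\sqrt{\pi/2}$ times the Gaussian width.

Let $d_s=2^s\lfloor d\rfloor$ for $s\ge0$, and recall that $d\ge1$. Let $\Pi_s$ project onto $V_{d_0}+\dots+V_{d_s}$. We bound $\Phi$ at $\Pi_0\in\mathcal A$. Since $\gamma\sqrt n=\sqrt{128\Lambda d}$, inequality (6) gives
$$\gamma W(\Pi_0)\le D\,d^{1-1/p}.$$

For the cost ranges, write $I-\Pi_0=\sum_{s\ge0}\Delta_s$, where $\Delta_s=\Pi_{s+1}-\Pi_s$. The sum is finite. Each $\Delta_s$ is an orthogonal projection of rank at most $2d_s$, and $\Delta_s=\Delta_s(I-\Pi_{V_{d_s}})$. By Cauchy–Schwarz and (6), every $h\in H$ satisfies
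$$|(\Delta_sh)_i|\le\sqrt{(\Delta_s)_{ii}}\;\|(I-\Pi_{V_{d_s}})h\|\le\sqrt{(\Delta_s)_{ii}}\;D\sqrt n\,d_s^{1/2-1/p}.$$
Moreover, $\frac1n\sum_i\sqrt{(\Delta_s)_{ii}}\le\sqrt{2d_s/n}$. Therefore
$$\frac1n\sum_iF_i(\Pi_0)\le D\sum_{s\ge0}d_s^{1-1/p}\le D\,d^{1-1/p}.$$
The series converges because $p<1$. Since $1-1/p=-1/q$, the theorem follows. ∎

**Proof of Corollary 4.** Suppose $n\gamma^2\ge128\Lambda$. Theorem 3 gives $\eta(\gamma)\le D\gamma^{-1}(n\gamma^2)^{-1/p}$. It also shows that $\varphi(\gamma)>\gamma/64$ implies $n\gamma^{2+q}<D$. Thus
$$\eta(\gamma)\le D\gamma^{-1}(n\gamma^2)^{-1/p}\,\mathbf 1\{n\gamma^{2+q}<D\}.$$
After enlarging $D$, this also holds when $n\gamma^2<128\Lambda$. Substitute into Theorem 2. ∎

### 7.4 Proof of the Label Complexity Bounds

Let $w(\gamma)=\mathbf 1\{\gamma\ge\tau/8\}$ in the Massart case and $w(\gamma)=\gamma^\alpha$ in the Tsybakov case. In both cases $P_{8\gamma}\le Cw(\gamma)$. Call $\gamma\in(0,1]$ *relevant* if $\gamma w(\gamma)\ge\varepsilon$. A scale that is not relevant contributes at most $C\varepsilon$ to the regret bounds.

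Take $\delta=(\varepsilon/K)^2$. It suffices to make each relevant scale contribute at most $C\varepsilon$ as well. The regret is then at most $C\varepsilon\log(K/\varepsilon)$, and rescaling $\varepsilon$ changes Table 1 by logarithmic factors only.

**Proof of Theorem 5.** Define
$$\Psi(\gamma)=\gamma^{-2}\min\{(Kw(\gamma)/\varepsilon)^p,\ \gamma^{-q}\}.\tag{7}$$
Suppose $n\ge D\Psi(\gamma)$ for all relevant $\gamma$, with $D$ from Corollary 4. A relevant scale in that corollary's sum has $n\gamma^{2+q}<D$, so it must satisfy $n\gamma^2\ge D(Kw(\gamma)/\varepsilon)^p$. It contributes at most $CD^{1-1/p}\varepsilon\le C\varepsilon$.

Since $D$ is polylogarithmic in $n$, it remains to show that $\Psi\le C\Gamma_{\rm cvx}$ at relevant scales. Under Massart noise, this follows from $\gamma\ge\tau/8$.

Under Tsybakov noise, the relevant scales are $\gamma\ge t$, so $\Psi(\gamma)\le t^{-2-q}$. The two entries of the minimum in (7) agree at
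$$\gamma_c=(\varepsilon/K)^{1/(1+\alpha+q)}.$$
For $\gamma\ge\gamma_c$, we have $\Psi(\gamma)=\gamma^{-2-q}\le\gamma_c^{-2-q}$. On $[t,\gamma_c]$, the function $\Psi$ is a monomial, so it is largest at an endpoint. Thus $\Psi(\gamma)\le K^pt^{-2-p}+\gamma_c^{-2-q}$, as required. ∎

**Proof of Theorem 6.** We replace Fit by a procedure that never abstains. Let $\mathcal C$ be an $\ell_\infty$ cover of $\mathcal G_z$ of radius $\gamma/8$, as in (2). For $u,v\in\mathcal C$, put $S_{uv}=\{i:u_i-v_i>\gamma/2\}$. Call this set *large* if it has at least
$$s_0=128\gamma^{-2}\log(2K|\mathcal C|^2/\delta)$$
elements. For each $y$, output some $u^y\in\mathcal C$ such that
$$\Big|\sum_{i\in S}(Y^y_i-u^y_i)\Big|\le\gamma|S|/4\quad\text{for every large }S.$$
If there is none, choose arbitrarily.

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, all large $S$ and all $y$ satisfy $|\sum_{i\in S}(Y_i^y-f^\star(z_i;y))|\le\gamma|S|/8$. On this event, the element $v\in\mathcal C$ nearest to $f^\star(\cdot;y)$ passes the test.

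If $u$ also passes, then $|\sum_{i\in S}(u_i-v_i)|\le\gamma|S|/2$ for every large $S$. So neither $S_{uv}$ nor $S_{vu}$ is large. Hence $u^y$ is $\gamma$-accurate outside at most $2s_0$ indices.

The conclusion of Lemma 9 therefore holds with $\eta(\gamma)=D/(n\gamma^{2+p})$ for $\gamma\ge\gamma_m$. Lemma 10 and Theorem 2 use only that conclusion. A relevant scale now contributes at most $C\varepsilon$ once
$$n\ge DKw(\gamma)\gamma^{-1-p}/\varepsilon.$$
The right side is a monomial on the interval of relevant scales. Its values at the endpoints are at most $D\Gamma_{\rm gen}$. ∎

### 7.5 Proof of the Lower Bounds

**Proof of Theorem 7.** Since $L_2\le KL_1$, it suffices to bound $L_2$. We use the distributions of Lemma 11, with $f^\star(j;1)=1/2$ and $f^\star(j;y)=1/2+\gamma$ for $j>N$ and $y\ge2$. Put the remaining mass $1-w$ on the point $0$, where label $1$ costs $0$ and every other label costs $1$.

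For Massart noise, take $\gamma=\tau$ and $w=1$. For Tsybakov noise, take $w=\gamma^\alpha$ and any $\gamma\in[t_1,1/4]$, where $t_1=(64\varepsilon)^{1/(1+\alpha)}$. The gap between the two best labels is $\gamma$ on $[N]$ and $1$ at the point $0$, so the noise condition holds.

Set $s=K\gamma w/(64\varepsilon)\ge K$. If $N\le ks$, the regret bound in Lemma 11 is at least $2\varepsilon$. So whenever $N\le ks$ and all the instances are realizable,
$$L_2\ge\frac{KN}{256\gamma^2}.\tag{8}$$

*The class $\mathcal G_p$.* Choose
$$N=\big\lfloor\min\{(s/(4\gamma))^p,(4\gamma)^{-q}\}\big\rfloor\ge1,\qquad k=\lceil N/s\rceil.$$
The instances are realizable because
$$2\gamma kN^{1/q}\le2\gamma N^{1/p}/s+2\gamma N^{1/q}\le1.$$
Since $s/(4\gamma)=Kw/(256\varepsilon)$, inequality (8) gives $L_2\ge cK\Psi(\gamma)$. This settles the Massart case.

In the Tsybakov case, use both $\gamma=t_1$ and $\gamma=\max\{t_1,\gamma_c\}$. Each is at most $1/4$ when $\varepsilon\le\varepsilon_0$. They give, respectively,
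$$L_2\ge cK\min\{t^{-2-q},K^pt^{-2-p}\},\qquad L_2\ge cK\min\{t^{-2-q},\gamma_c^{-2-q}\}.$$
The larger of these is at least $cK\Gamma_{\rm cvx}$.

*The class $\mathcal G'_p$.* Choose $k=\lfloor(2\gamma)^{-p}\rfloor\ge1$ and $N=\lfloor ks\rfloor$. The instances are realizable because $k(2\gamma)^p\le1$. Now (8) gives $L_2\ge cK^2w\gamma^{-1-p}/\varepsilon$. Take $\gamma=\tau$ for Massart noise, and both $\gamma=t_1$ and $\gamma=1/4$ for Tsybakov noise. ∎

**Proof of Proposition 8.** Here $p=4/5$ and $q=4$. Apply Lemma 11 with $N=k=\lfloor(4\tau)^{-p}\rfloor$, $\gamma=\tau$ and $w=64\tau$. Spread the remaining mass uniformly on $\{k+1,\dots,N'\}$, where $N'=\lfloor(4\tau)^{-4}\rfloor$. Give all points outside $[k]$ the mean costs $(1/2,1/2+\tau)$.

Since $2\tau(k^{1/p}+N'^{1/q})\le1$, these instances are realizable. Moreover, $f^\star(\cdot;2)$ stays in $\mathcal G_p$ if we lower it by $2\tau$ at any one point of $\{k+1,\dots,N'\}$.

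A run of $T$ rounds makes in expectation at most $Tw$ queries to $E$. By Lemma 11, regret at most $\tau^2$ therefore requires $T\ge T_0=c\tau^{-3.8}$.

For small $\tau$, both $T_0$ and $k$ are $o(N')$. So in each round $i\le T_0$, with probability at least $0.9$, the example is a previously unseen point of $\{k+1,\dots,N'\}$. Lowering $f^\star(\cdot;2)$ at that point changes no past loss. Thus, if $f^\star$ has survived, so has its modification.

In that event, either label could be optimal, and label $2$ has cost range at least $2\tau$. This exceeds $1/\sqrt i$ when $i\ge\tau^{-2}$. So COAL queries with probability at least $0.8$ in every round between $\tau^{-2}$ and $T_0$. ∎

## 8 Discussion

Convexity changes the worst-case label complexity of cost-sensitive classification exactly when the fat-shattering exponent is below one. In that range, the optimal rates in $\varepsilon$ and $K$ are attainable with a square loss oracle. One algorithm is optimal for both measures of labeling effort, so in the worst case there is no trade-off between them.

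Our bounds are tight only up to logarithms and for the hardest class with a given exponent. Particular classes, such as Hölder balls, can be easier. SLATE also outputs an improper classifier, and its running time and unlabeled sample size are large polynomials. We do not know whether the same label complexity is attainable with only as many unlabeled examples as an optimal passive learner needs.

## Appendix: Proofs of Lemmata

**Proof of Lemma 9.** The numbers $A_{ii}$ and $\hat F_i$ are nonnegative, and $\operatorname{tr}A\le d$. By Markov's inequality, each abstention rule removes at most $n/16$ indices. Neither rule uses $Y$.

If $d<1$, then $K\eta/2\ge1$ and the error bound is trivial. Assume $d\ge1$, which implies $2/n\le\gamma/64$. Step 1 fails with probability at most $\delta$. Condition on a seed for which it succeeds.

Fix $y$. Put $g^\star=(f^\star(z_i;y))_i$, $\zeta=Y^y-g^\star$ and $h=g^y-g^\star\in H$. Then
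$$u^y-g^\star=A\zeta+r,\qquad r=(I-A)h.$$

*The linear term.* At an index $i$ without abstention,
$$\sum_jA_{ij}^2=(A^2)_{ii}\le A_{ii}\le\gamma^2/(8\Lambda).$$
Each $\zeta_j$ is centered and lies in an interval of length $2$. Hoeffding's inequality gives $\mathbb P(|(A\zeta)_i|>\gamma/2)\le2e^{-\Lambda}\le2\delta/K$.

*The residual when $\varphi\le\gamma/64$.* Since $H$ is symmetric, every index without abstention satisfies
$$|r_i|\le\hat F_i\le16(\Phi(A)+1/n)\le16(\varphi+2/n)\le\gamma/2.$$

*The residual when $\varphi>\gamma/64$.* Use $(I-A)^2\preceq I-A$, and take $g=g^\star$ in (1). This gives
$$\|r\|^2\le\langle h,(I-A)h\rangle\le\langle\zeta,(I-A)h\rangle+1/n.$$
By symmetrization and contraction, $\mathbb E\max_{h'\in H}\langle\zeta,(I-A)h'\rangle\le2W(A)$. Since $2/n<\varphi$, we obtain
$$\mathbb E\|r\|^2\le2(\varphi+1/n)/\gamma+1/n\le4\varphi/\gamma.$$
The expected fraction of indices with $|r_i|>\gamma/2$ is therefore at most $16\varphi/(n\gamma^3)=\eta/2$.

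Sum over the $K$ labels and add the failure probability of step 1. ∎

**Proof of Lemma 10.** Assume $\mu>0$. Finding $n$ examples in $U$ takes $n/\mu$ draws in expectation. So the cutoff intervenes with probability at most $\delta/\mu$. It only creates abstentions, and it adds at most $\delta$ to the first bound. We may therefore analyze the procedure without the cutoff.

Condition on $x\in U$. The sample passed to Fit is i.i.d. from the conditional distribution on $U$ and is independent of $J$. By Lemma 9, index $J$ abstains with probability at most $1/8$.

Now consider an auxiliary experiment. Draw $n$ examples with their costs from the conditional distribution, set $Y_i^y=2Q_ic_i(y)$ for every $i$, and draw $J$ independently. Lemma 9 applies given $z$, so $J$ is wrong with probability at most $K\eta/2+3\delta$.

The actual experiment has the law of the auxiliary one conditioned on $Q_J=0$. This event has probability $1/2$, so the error probability at most doubles. ∎

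**Proof of Lemma 11.** Let $\rho=\frac14\min\{1/K,k/N\}$, and use the prior $\pi(\theta)\propto\rho^{|\theta|}$ on $\Theta$. Since $\Theta$ is closed under taking subsets, deleting $e$ shows that $\pi(e\in\theta)\le\rho$ for every $e\in E$.

Call $e=(j,y)$ *free* for $\theta$ if $j$ does not occur in $\theta$ and $y$ occurs fewer than $k$ times. By a union bound and Markov's inequality, $e$ fails to be free with probability at most $K\rho+N\rho/k\le1/2$. The expected number of free pairs is thus at least $|E|/2$.

Let $\mathbb P_\theta$ be the law of the learner's observations and output. If $j$ does not occur in $\theta$, then predicting any $y\ge2$ at $j$ is a mistake. If $j$ occurs in a set $\theta'$, then $\theta'=\theta\cup\{e\}$ for a unique pair $e=(j,y)$ that is free for $\theta$, and $\pi(\theta')=\rho\pi(\theta)$. Hence the prior expected number of mistakes on $[N]$ is at least
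$$\sum_\theta\pi(\theta)\sum_{e=(j,y)\text{ free}}\Big[\mathbb P_\theta(\hat h(j)=y)+\rho\,\mathbb P_{\theta\cup\{e\}}(\hat h(j)\ne y)\Big]\ge\rho\sum_\theta\pi(\theta)\sum_{e\text{ free}}\big[1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta\cup\{e\}})\big].$$

Let $T_e$ be the number of queries to $e$. By the chain rule,
$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta\cup\{e\}})\le\mathbb E_\theta T_e\cdot2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le16\gamma^2\,\mathbb E_\theta T_e.$$
By the inequalities of Pinsker and Cauchy–Schwarz, for each $\theta$ the total variation terms sum to at most
$$\Big(8\gamma^2|E|\sum_e\mathbb E_\theta T_e\Big)^{1/2}\le|E|/4.$$
So there are at least $\rho|E|/4\ge\rho NK/8$ mistakes in expectation. Each adds at least $\gamma w/N$ to the regret. ∎

**Proof of Lemma 12.** By Fatou's lemma and the compactness of $[0,1]$, both classes are compact under pointwise convergence. Their restrictions are therefore closed.

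Let $g$ belong to either class, with constant $a$. Let $r$ count the $j\ge1$ with $|g(j)-a|\ge\gamma$. We claim that $r\le2\gamma^{-p}$. This is immediate for $\mathcal G'_p$. For $\mathcal G_p$, it follows from $p^{-p}\le2$ and
$$1\ge\gamma\sum_{j\le r}j^{1/p-1}\ge\gamma p\,r^{1/p}.$$

Suppose $2v$ nonzero points are $\gamma$-shattered. Then some $g,g'$, with constants $a,a'$, satisfy $g-g'\ge2\gamma$ on $v$ of them and $g-g'\le-2\gamma$ on the others. On one of these halves, $|(g-a)-(g'-a')|\ge2\gamma$. At each point of that half, $|g-a|\ge\gamma$ or $|g'-a'|\ge\gamma$. Thus $v\le4\gamma^{-p}$, and $\mathrm{fat}_\gamma\le8\gamma^{-p}+2\le10\gamma^{-p}$. ∎
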